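# The Linear Dynamic Complementarity Problem is a special case of the ordinary Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Schutter and De Moor showed that the Linear Dynamic Complementarity Problem (LDCP) is a special case of the Generalized and the Extended Linear Complementarity Problem. We show, with no assumption on the data, that the ordinary Linear Complementarity Problem (LCP) suffices. For an LDCP with $n$ states and $k$ complementary pairs we construct one LCP of order $k$ that is solvable in exactly the same modes. We construct a second LCP, of order $9nk+2k+1$, whose solutions correspond one-to-one to those of the LDCP under a linear-fractional map; for such a correspondence order $nk$ is necessary in the worst case. We also prove that an extended problem with two-factor terms needs exactly $\lceil k\log_2(2n)\rceil$ terms to represent the complementarity conditions of the LDCP under a linear-fractional map.

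*Key words:* linear complementarity problem, linear dynamic complementarity problem, extended linear complementarity problem, mode selection, hybrid system

## 1 Introduction

The Linear Dynamic Complementarity Problem (LDCP) is used to decide in which mode a linear system with complementarity constraints can continue smoothly [9]. Its sign conditions are lexicographic, so it is not presented as a Linear Complementarity Problem (LCP). De Schutter and De Moor [3, Theorem 7] embedded it in two extensions of the LCP, the Generalized LCP (GLCP) and the Extended LCP (ELCP).

Three routes to the ordinary LCP are known.

- Van der Schaft and Schumacher [9] reduce the LDCP to a series of LCPs when the first nonzero Markov parameter has positive principal minors.
- De Schutter, Heemels and Bemporad [4] recast an ELCP as an LCP when its surplus variables or its feasible set are bounded. An LDCP may have an unbounded solution set.
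- Heemels, Schumacher and Weiland [5,6] study the Rational Complementarity Problem, which corresponds to an LDCP of infinite length in which impulses are allowed. They show that it is solvable if and only if a parametric LCP, built from the transfer matrix, is solvable for all large values of the parameter [5]. This LCP can be solvable when the LDCP is not (see Section 5). The results known to us that pass from infinite to finite length again assume positive principal minors [6,9].

In this paper we treat arbitrary data, with $n$ states and $k$ complementary pairs. Theorem 5 gives a single LCP of order $k$ that is solvable in the same modes as the LDCP. Its matrix is a rank-one modification of the matrix of [5], taken at one explicit parameter value. The key step is that a mode which is feasible for $n$ steps is always feasible for infinitely many (Proposition 3).

Theorem 8 gives an LCP of order $9nk+2k+1$ whose solutions are in bijection with those of the LDCP. It contains the main theorem of [3], and its order is optimal up to a constant factor. Theorem 10 determines the shortest complementarity condition with two-factor terms that can replace the lexicographic conditions.

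## 2 Notations

The all-ones vector is written $\mathbf 1$, and $O$ is a zero matrix. For scalars, $a\perp b$ means $a\ge0$, $b\ge 0$ and $ab=0$. The *leading entry* of a nonzero vector is its first nonzero entry. We write $v\succeq0$ if $v=0$ or the leading entry of $v$ is positive.

Let $\mathbb F=\mathbb R(s)$ be the field of rational functions. A nonzero $f\in\mathbb F$ has an expansion $f=cs^{\nu(f)}+(\text{higher powers})$ with $c\neq0$. We put $\nu(0)=\infty$, and we order $\mathbb F$ by declaring $f>0$ if $c>0$. Linear programming over this ordered field goes back to Jeroslow [7]. We use three immediate facts:

- $0\le f\le g$ implies $\nu(f)\ge\nu(g)$;
- the value of $\nu$ on a sum of nonnegative elements is its minimum over the summands;
- $(v_0,\dots,v_{n-1})\succeq0$ if and only if $\sum_l v_ls^l\ge0$ in $\mathbb F$.

## 3 The complementarity problems

### 3.1 The Linear Complementarity Problem

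For $q\in\mathbb R^m$ and $M\in\mathbb R^{m\times m}$, the problem $\mathrm{LCP}(q,M)$ of *order* $m$ asks for $z\in\mathbb R^m$ with

$$w=q+Mz,\qquad z_i\perp w_i\quad(i=1,\dots,m). \tag{1}$$

A solution is *in mode* $J\subseteq\{1,\dots,m\}$ if $w_i=0$ for $i\in J$ and $z_i=0$ for $i\notin J$. It may be in several modes. A general reference is [2].

### 3.2 The Linear Dynamic Complementarity Problem

Let $n,k\ge1$, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times k}$, $C\in\mathbb R^{k\times n}$, $D\in\mathbb R^{k\times k}$ and $x_0\in\mathbb R^n$. The unknowns of the LDCP are $y_l,u_l\in\mathbb R^k$ for $l=0,\dots,n-1$. They must satisfy

$$y_l=CA^lx_0+\sum_{j<l}CA^{l-1-j}Bu_j+Du_l . \tag{2}$$

We call $y^i=((y_0)_i,\dots,(y_{n-1})_i)$ and $u^i=((u_0)_i,\dots,(u_{n-1})_i)$ the *traces*. The complementarity conditions are

$$y^i\succeq0,\qquad u^i\succeq0,\qquad y^i=0\ \text{ or }\ u^i=0\qquad(i=1,\dots,k). \tag{3}$$

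A solution is in mode $J$ if $y^i=0$ for $i\in J$ and $u^i=0$ for $i\notin J$.

After stacking the unknowns, (2) reads $y=Pu+b$ with $P\in\mathbb R^{nk\times nk}$ and $b\in\mathbb R^{nk}$. Let $\mathcal K\subseteq\mathbb R^{2nk}$ be the set defined by (3), and let $\mathcal S\subseteq\mathcal K$ be the solution set of the LDCP.

### 3.3 The Extended and the Generalized Linear Complementarity Problem

An ELCP asks for $x$ such that

$$Ex\ge c,\qquad E'x=c',\qquad \sum_{j=1}^m\prod_{i\in\phi_j}(Ex-c)_i=0, \tag{4}$$

where $\phi_1,\dots,\phi_m$ are given index sets. We call the $m$ products its *terms*. A GLCP is the case $E=I$, $c=0$, $c'=0$, with the zero solution excluded. The LCP is an ELCP whose terms have two factors.

In [3] solutions of the LDCP are recovered by dividing by a homogenization parameter. Accordingly, we say that an ELCP *represents* a set if that set is the image of its solution set under a map $x\mapsto L(x)/a(x)$. Here $L$ is affine, and $a$ is a scalar affine function that is positive at all solutions.

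The construction in [3] detects nonzero entries by requiring them to exceed a threshold. In the form given in [3, Remark 10 and Section 5] the threshold is 1, so solutions with smaller nonzero entries are lost. Sections 4.3 and 4.4 borrow the threshold idea, but apply it to a rescaled solution.

## 4 The LDCP is a special case of the LCP

### 4.1 Basic solutions over the field of rational functions

Define

$$q(s)=C(I-sA)^{-1}x_0,\qquad G(s)=D+sC(I-sA)^{-1}B,\qquad \pi(s)=\det(I-sA).$$

Neither $q$ nor $G$ has a pole at $0$. With $y(s)=\sum_ly_ls^l$ and $u(s)=\sum_lu_ls^l$, equation (2) says that $y(s)$ and $q(s)+G(s)u(s)$ agree up to and including the power $s^{n-1}$. We compare this with the exact system

$$H(s)\begin{bmatrix}y\\u\end{bmatrix}=q(s),\qquad H(s)=\begin{bmatrix}I&-G(s)\end{bmatrix}. \tag{5}$$

A *continuation in mode $J$* is a solution $y,u\in\mathbb F^k$ of (5) with the following properties: $y,u\ge0$; $\nu(u_i)\ge0$ for all $i$; $y_i=0$ for $i\in J$; and $u_i=0$ for $i\notin J$.

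A *basis* of a matrix with $k$ rows is a set of $k$ linearly independent columns. A solution of a linear system is *basic* if it vanishes outside some basis. The first lemma is standard.

**Lemma 1.** *Over an ordered field, let $N$ have full row rank, and let $N\xi=g$, $\xi\ge0$ and $c\ge0$. Then there is a basic solution $\xi'\ge0$ whose support is contained in that of $\xi$ and for which $c^T\xi'\le c^T\xi$.*

PROOF. Suppose that the columns in the support of $\xi$ are dependent. Take $\eta\ne0$ with $N\eta=0$ and with support inside that of $\xi$. After a change of sign if necessary, $c^T\eta\le0$ and $\eta$ has a negative entry. Move from $\xi$ along $\eta$ until a further entry vanishes. Repeat until the supporting columns are independent, and extend them to a basis. □

**Lemma 2.** *Let $N(s)$ be a $k\times k$ matrix whose columns have the form $w+sC(I-sA)^{-1}v$ with real vectors $w,v$, except that one column may be $q(s)$. Then $\pi\det N$ is a polynomial. If the exceptional column is present, the degree of this polynomial is at most $n-1$.*

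PROOF. Write $N=W+C(I-sA)^{-1}X$. The columns of $W$ and $X$ are $w$ and $sv$ respectively, or $0$ and $x_0$ in the exceptional position. Schur's formula gives

$$\pi\det N=\det\begin{bmatrix}I-sA&-X\\ C&W\end{bmatrix}. \tag{6}$$

Only the first $n$ rows depend on $s$, and they are affine in $s$. So (6) is a polynomial of degree at most $n$. Its coefficient of $s^n$ is the determinant obtained by replacing each of these rows by its coefficient of $s$. In that determinant the exceptional column is zero. □

**Proposition 3.** *The first $n$ Taylor coefficients of a continuation in mode $J$ solve the LDCP in mode $J$. Conversely, if the LDCP has a solution in mode $J$, then there is a continuation in mode $J$, and it can be chosen basic.*

PROOF. In a continuation $u$ has no pole at $0$, and hence neither has $y$. The first $n$ coefficients of a nonnegative power series form a lexicographically nonnegative vector. This proves the first claim.

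Now let $y(s),u(s)$ be the polynomial vectors of a solution in mode $J$. They are nonnegative in $\mathbb F$, and the residual $e=q+Gu-y$ satisfies $\nu(e_i)\ge n$. Split $e=e^+-e^-$ into its positive and negative parts in $\mathbb F$. Then $(y,u,e^+,e^-)$ is a nonnegative solution of

$$y-Gu+e^+-e^-=q, \tag{7}$$

and its cost

$$\mathbf 1^Tu+s^{-n}\,\mathbf 1^T(e^++e^-)$$

has $\nu\ge0$. By Lemma 1, (7) has a nonnegative basic solution $(\bar y,\bar u,\bar e^+,\bar e^-)$ with no larger support and no larger cost. The support condition keeps it in mode $J$. The cost condition gives

$$\nu(\bar u_i)\ge0,\qquad \nu(\bar e_i^{\pm})\ge n\qquad\text{for all } i.$$

All columns of $[\,I\ \ {-G}\ \ I\ \ {-I}\,]$ have the form required in Lemma 2. By Cramer's rule, every nonzero component of a basic solution of (7) is therefore a quotient $p_1/p_2$ of nonzero polynomials with $\deg p_1\le n-1$. Such a component satisfies

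$$\nu(p_1/p_2)\le\nu(p_1)\le n-1.$$

Hence $\bar e^+=\bar e^-=0$, and $(\bar y,\bar u)$ is a continuation in mode $J$. Its supporting columns are independent, so it is a basic solution of (5). □

The proposition concerns modes. It does not say that every solution of the LDCP extends to a continuation.

Next we replace $s$ by a real number. Let $\mathcal P$ be the finite set of nonzero polynomials obtained by multiplying a $k\times k$ minor of $[\,H\ \ q\,]$ by $\pi$. It contains $\pi$. Choose $\Delta\ge1$ such that, for every $p\in\mathcal P$:

- the absolute values of the coefficients of $p$ sum to at most $\Delta$;
- the lowest nonzero coefficient of $p$ has absolute value at least $1/\Delta$.

If the data are rational, with a common denominator $d$ and absolute values at most $\gamma$, we can take

$$\Delta=\big(d(n+k)(\gamma+1)\big)^{n+k}. \tag{8}$$

Indeed, the expansion of (6) has at most $(n+k)!$ products, each with coefficient sum at most $(\gamma+1)^{n+k}$ in absolute value. Moreover, $d^{n+k}p$ has integer coefficients.

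**Lemma 4.** *Let $0<\varepsilon\le1/(2\Delta^2)$. Then $H(\varepsilon)$ and $q(\varepsilon)$ are defined, and the basic solutions of (5) at $s=\varepsilon$ are exactly the values at $\varepsilon$ of its basic solutions over $\mathbb F$. If $f$ is a nonzero component of a basic solution over $\mathbb F$, then $f(\varepsilon)$ has the sign of $f$, and*

$$\frac{\varepsilon^{\nu(f)}}{2\Delta^2}\le|f(\varepsilon)|\le2\Delta^2\varepsilon^{\nu(f)}. \tag{9}$$

PROOF. Let $p\in\mathcal P$ have lowest nonzero coefficient $c$. Then

$$|\varepsilon^{-\nu(p)}p(\varepsilon)-c|\le\Delta\varepsilon\le\frac1{2\Delta}\le\frac{|c|}2 .$$

So $p(\varepsilon)$ has the sign of $c$, and $1/(2\Delta)\le\varepsilon^{-\nu(p)}|p(\varepsilon)|\le\Delta$. In particular $\pi(\varepsilon)\neq0$, and $H(\varepsilon)$ has the same bases as $H(s)$. By Cramer's rule, $f=\pm p_1/p_2$ with $p_1,p_2\in\mathcal P$. The remaining claims follow. □

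### 4.2 An LCP of order $k$ with the same modes

We can now state the first main result.

**Theorem 5.** *Let $0<\tau<1/(2k\Delta^2)$. For every $J\subseteq\{1,\dots,k\}$, the LDCP has a solution in mode $J$ if and only if*

$$\mathrm{LCP}\big(\,q(\tau^2),\ G(\tau^2)+\tau\,q(\tau^2)\mathbf 1^T\,\big) \tag{10}$$

*has a solution in mode $J$. For rational data, such a $\tau$ and the LCP (10) can be computed in polynomial time. From any mode in which (10) is solvable, a solution of the LDCP in that mode can then be computed in polynomial time.*

PROOF. Put $\varepsilon=\tau^2$. Since $\varepsilon\le\tau<1/(2\Delta^2)$, Lemma 4 applies. Consider the real system

$$y=q(\varepsilon)+G(\varepsilon)u,\qquad y,u\ge0,\qquad \tau\,\mathbf 1^Tu<1. \tag{11}$$

We use the projective substitution of Charnes and Cooper [1]:

$$(w,z)=\frac{(y,u)}{1-\tau\mathbf 1^Tu},\qquad (y,u)=\frac{(w,z)}{1+\tau\mathbf 1^Tz}.$$

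It is a bijection between the solutions of (11) and the nonnegative solutions of

$$w=q(\varepsilon)(1+\tau\mathbf 1^Tz)+G(\varepsilon)z,$$

which is the equation of (10). It also preserves zero patterns. So (10) is solvable in mode $J$ if and only if (11) has a solution with $y_i=0$ for $i\in J$ and $u_i=0$ for $i\notin J$.

Suppose that the LDCP is solvable in mode $J$. Proposition 3 gives a basic continuation $(y,u)$ in mode $J$. By Lemma 4 its value at $\varepsilon$ is nonnegative and has the same zero pattern. Since $\nu(u_i)\ge0$ for all $i$, (9) gives

$$\tau\mathbf 1^Tu(\varepsilon)\le2k\Delta^2\tau<1.$$

Thus (11) is solvable in mode $J$.

Conversely, suppose that (11) is solvable in mode $J$. By Lemma 1 over $\mathbb R$, with cost $\mathbf 1^Tu$, we may take the solution to be basic. By Lemma 4 it is the value at $\varepsilon$ of a nonnegative basic solution $(y,u)$ of (5) with the same zero pattern. If $\nu(u_i)\le-1$ for some $i$, then (9) gives

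$$\tau\mathbf 1^Tu(\varepsilon)\ge\frac{\tau}{2\Delta^2\varepsilon}=\frac1{2\Delta^2\tau}>1,$$

which contradicts (11). So $(y,u)$ is a continuation in mode $J$, and Proposition 3 yields a solution of the LDCP in that mode.

For rational data take an integer $\gamma$ in (8) and put $\tau=1/(3k\Delta^2)$. This number has polynomial length, so (10) can be computed in polynomial time. Given a solvable mode, the basis used in the previous paragraph is found by minimizing $\mathbf 1^Tu$ in that mode, which is a linear program. The polynomials in Cramer's rule are obtained from (6) by interpolation. The first $n$ Taylor coefficients of their quotients form the required solution. □

**Remark 6.** The order $k$ cannot be lowered in general. For $n=1$, $D=-I$ and $Cx_0=\mathbf 1$, the LDCP has $2^k$ solutions, each in a different mode. An LCP of smaller order has fewer than $2^k$ modes.

### 4.3 An LCP with the same solutions

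Theorem 5 keeps the modes but does not describe all of $\mathcal S$. To do that, we first encode a single trace.

Take variables $\delta_l,h_l,f_l,g_l$ for $l=0,\dots,n-1$, and put $r_l=1-\sum_{j<l}\delta_j$ for $l=0,\dots,n$. Consider the conditions

$$\delta_l\perp1-\delta_l,\qquad h_l\perp1-\delta_l,\qquad f_l\perp r_l+g_l,\qquad g_l\perp r_l \tag{12}$$

for $l=0,\dots,n-1$, and the affine expressions

$$v_l=\delta_l+h_l+f_l-g_l,\qquad \rho=r_n,\qquad \eta=\sum_lh_l .$$

**Lemma 7.** *The vector $v=(v_0,\dots,v_{n-1})$ defines a bijection from the solutions of (12) with $\rho\ge0$ onto the set consisting of $0$ and all vectors with leading entry at least 1. If $v=0$, then $\rho=1$ and $\eta=0$. Otherwise $\rho=0$ and the leading entry of $v$ is $1+\eta$.*

PROOF. Each $\delta_l$ is 0 or 1, and $\rho\ge0$ means that at most one of them is 1. If none is, then every $r_l$ equals 1 and all variables vanish.

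Suppose that $\delta_j=1$. Then $r_l=1$ for $l\le j$ and $r_l=0$ for $l>j$. For $l<j$, all four variables vanish. For $l=j$, the conditions say that $f_j=g_j=0$ and $h_j\ge0$, so $v_j=1+h_j$. For $l>j$, they say that $h_l=0$ and $f_l\perp g_l$. Thus $v_l$ is arbitrary, and $f_l,g_l$ are its positive and negative parts. □

**Theorem 8.** *Every LDCP is represented by an LCP of order $9nk+2k+1$, in such a way that the map $L/a$ is a bijection from the solutions of the LCP onto $\mathcal S$. For rational data the LCP and the map can be computed in polynomial time. For all $n$ and $k$ there is an LDCP whose solution set is not represented by any LCP of order less than $nk$.*

PROOF. Take $2k$ copies of (12). Use their vectors $v$ as the traces $Y^i,U^i$ of a pair $(Y,U)\in\mathbb R^{2nk}$, and denote their other expressions by $\rho(Y^i)$, $\eta(Y^i)$, and so on. Add variables $c_1,\dots,c_k$ and put

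$$\sigma_i=\rho(Y^i)+\rho(U^i)-1,\qquad \kappa_i=\sigma_i+\eta(Y^i)+\eta(U^i),\qquad \alpha=1+\sum_{i=1}^kc_i .$$

In addition to (12), impose

$$\sigma_i\ge0\qquad(i=1,\dots,k), \tag{13}$$

$$c_i\perp\kappa_i-\sum_{j>i}c_j\qquad(i=1,\dots,k), \tag{14}$$

$$R:=Y-PU-\alpha b=0 . \tag{15}$$

We claim that $(Y,U)/\alpha$ maps the solutions of (12)–(15) bijectively onto $\mathcal S$.

Every $\rho$ is at most 1, so (13) makes every $\rho$ nonnegative, and Lemma 7 applies. Conditions (12) and (13) thus say precisely that $(Y,U)\in\mathcal K$ and that all leading entries of nonzero traces are at least 1. The variables of (12) are determined by $(Y,U)$. Furthermore, $\kappa_i=1$ if $Y^i=U^i=0$. Otherwise $\kappa_i+1$ is the leading entry of the one nonzero trace among $Y^i,U^i$.

Put $\mu_i=\sum_{j>i}c_j$, so that $\mu_0=\alpha-1$, $\mu_k=0$ and $c_i=\mu_{i-1}-\mu_i$. Condition (14) is equivalent to $\mu_i=\min(\mu_{i-1},\kappa_i)$. Hence, for given $\alpha$ and $\kappa$, suitable $c_i$ exist if and only if

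$$\min(\alpha-1,\kappa_1,\dots,\kappa_k)=0, \tag{16}$$

and they are then unique.

Since $\alpha\ge1$, (15) shows that every solution gives a point $(Y,U)/\alpha\in\mathcal S$. Conversely, let $(y,u)\in\mathcal S$. Let $\ell>0$ be the smallest among the number 1 and the leading entries of the nonzero traces of $(y,u)$. For $(Y,U)=\alpha(y,u)$, the requirements on the leading entries and (16) hold exactly when $\alpha\ell=1$. So $(y,u)$ has exactly one preimage, and the claim follows.

It remains to reach the form (1). We do so with dummy variables, a standard device (compare [4]). Collect the $8nk+k$ variables in a vector $x$. Each occurs once as a left-hand side in (12) or (14). Let $F(x)$ be the vector of the corresponding right-hand sides. With a new vector $x'\in\mathbb R^{k+nk+1}$, set

$$z=\begin{bmatrix}x\\x'\end{bmatrix},\qquad w=\begin{bmatrix}F(x)\\ \sigma\\ R\\ -\mathbf 1^TR-\mathbf 1^Tx'\end{bmatrix}.$$

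The vector $w$ is affine in $z$, so this defines an LCP of order $9nk+2k+1$. The inequalities $z,w\ge0$ force $R=0$ and $x'=0$. Its solutions are therefore exactly the vectors $(x,0)$ for which $x$ satisfies (12)–(15). The coefficients are obtained from $P$ and $b$ by polynomially many additions and sign changes.

For the lower bound take $C=O$ and $D=O$. Then $\mathcal S$ consists of all $(0,u)$ with $u^i\succeq0$ for every $i$, and its affine hull has dimension $nk$. The image of a subset of $\mathbb R^m$ under a map $L/a$ lies in an affine subspace of dimension at most $m$. Hence $m\ge nk$. □

**Corollary 9.** *The LDCP has a unique solution if and only if the LCP of Theorem 8 has. Moreover, the LDCP is a special case of a GLCP whose terms have two factors and share no variable.*

PROOF. The first claim follows from the bijection. For the second, write the LCP as $w-Mz-qt=0$, $(w,z,t)\ge0$, $w^Tz=0$. The solutions with $t>0$, normalized to $t=1$, are those of the LCP. □

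### 4.4 The shortest complementarity condition

The ELCP of [3] is obtained by multiplying out logical combinations of conditions. We now determine how many terms are really needed. The upper bound combines logarithmic encoding of disjunctions [11] with the simulation of circuits by linear inequalities [10]. The lower bound adapts the midpoint argument of [8] to sets that are not closed.

**Theorem 10.**

*(a) Every ELCP that represents $\mathcal K$ satisfies $\prod_j\#\phi_j\ge(2n)^k$.*

*(b) The set $\mathcal K$ is represented by an ELCP of size polynomial in $n$ and $k$ with $\lceil k\log_2(2n)\rceil$ terms of two factors each. By (a), no smaller number of such terms is possible. Adding $nk$ linear equations gives a representation of $\mathcal S$.*

*(c) If $C=O$ and $D=O$, every ELCP that represents $\mathcal S$ satisfies $\prod_j\#\phi_j\ge n^k$.*

PROOF. A *label* assigns to each $i\in\{1,\dots,k\}$ a side, $y$ or $u$, and a level $l_i\in\{0,\dots,n-1\}$. There are $(2n)^k$ labels.

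(a) Call a set a *cell* if it is defined by finitely many strict or weak linear inequalities. The midpoint of a point of a cell and a point of its closure lies in the cell.

The solution set of (4) is a union of $\prod_j\#\phi_j$ polyhedra, one for each choice of a vanishing factor in every term. Let $\{x:Nx\ge g\}$ be one of them, and write $L(x)=L_1x+L_0$ and $a(x)=a_1^Tx+a_0$. Its image under $L/a$ is

$$\{L_1x'+L_0t:\ Nx'\ge gt,\ \ a_1^Tx'+a_0t=1,\ \ t>0\}.$$

By Fourier–Motzkin elimination this image is a cell. So $\mathcal K$ is a union of $\prod_j\#\phi_j$ cells.

Let $e_0,\dots,e_{n-1}$ be the unit vectors of $\mathbb R^n$, and put $e_n=0$. For a label $\lambda$ and $0\le\theta<1$, define a point $X_\lambda(\theta)$ as follows. Its $i$th trace on the chosen side is $\theta e_{l_i}-e_{l_i+1}$, and its $i$th trace on the other side is zero. For $\theta>0$ this point lies in $\mathcal K$. Assign to $\lambda$ one of the cells that contains $X_\lambda(\theta)$ for a sequence of values $\theta\downarrow0$. The closure of that cell contains $X_\lambda(0)$.

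Suppose that distinct labels $\lambda,\lambda'$ receive the same cell. If their sides differ for some $i$, the cell contains the midpoint of two points $X_\lambda(\theta)$ and $X_{\lambda'}(\theta')$ with $\theta,\theta'>0$. This midpoint has both $i$th traces nonzero, which violates (3).

If all sides agree, we may assume that $l_i<l'_i$ for some $i$. The cell contains the midpoint of $X_\lambda(0)$ and some $X_{\lambda'}(\theta)$ with $0<\theta<1$. This midpoint has the trace

$$\tfrac12\big(-e_{l_i+1}+\theta e_{l'_i}-e_{l'_i+1}\big),$$

whose leading entry is $-1/2$ or $(\theta-1)/2$. This again violates (3). Distinct labels therefore receive distinct cells.

(c) Apply the same argument to the $n^k$ labels whose sides are all $u$. Their points $X_\lambda(\theta)$ with $\theta>0$ lie in $\mathcal S$.

(b) Let $m=\lceil k\log_2(2n)\rceil$. Read $m$ bits as an integer, and read its last $k$ digits in base $2n$ as a label. Every label occurs. Long division gives a circuit of polynomially many NOT and AND gates that computes this label from the bits. We let it have one output for each trace and each level, equal to 1 exactly when the label selects that trace and that level.

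Suppose that wires carry values in $\{0,\Lambda\}$ with $\Lambda>0$. A NOT gate with input $p$ and output $o$ is enforced by $o=\Lambda-p$. An AND gate with inputs $p,p'$ is enforced by

$$0\le o\le p,\qquad o\le p',\qquad o\ge p+p'-\Lambda.$$

These constraints are linear even when $\Lambda$ is a variable. Take two copies of the circuit: one at scale 1 with inputs $t_j\in[0,1]$, and one at a variable scale $\Lambda\ge1$ with inputs $T_j\in[0,\Lambda]$. The only complementarity conditions are

$$t_j+T_j\ \perp\ (1-t_j)+(\Lambda-T_j)\qquad(j=1,\dots,m).$$

They say that $(t_j,T_j)$ is $(0,0)$ or $(1,\Lambda)$. So the two copies compute the same label.

Introduce variables $(Y,U)\in\mathbb R^{2nk}$ and $\alpha\ge1$. For each trace $v$ of $(Y,U)$, let $\delta_l$ and $\hat\delta_l$ be the corresponding outputs of the two copies, so that $\hat\delta_l=\Lambda\delta_l$. Put $\chi_l=1$ for $l<n-1$ and $\chi_{n-1}=0$, and require

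$$\chi_l\delta_l-\sum_{j<l}\hat\delta_j\ \le\ v_l\ \le\ \sum_{j\le l}\hat\delta_j\qquad(l=0,\dots,n-1).$$

For a trace that is not selected, this says $v=0$. For a trace selected at level $j$, it says that $v_l=0$ for $l<j$, that $\chi_j\le v_j\le\Lambda$, and that $|v_l|\le\Lambda$ for $l>j$. Hence $(Y,U)/\alpha\in\mathcal K$.

Conversely, let $(y,u)\in\mathcal K$. For each $i$ select the nonzero trace at the level of its leading entry. If both traces vanish, select either one at level $n-1$. Then $(Y,U)=\alpha(y,u)$ is feasible once $\alpha$, and after it $\Lambda$, is large enough.

Finally, adding the equations $Y=PU+\alpha b$ restricts the image from $\mathcal K$ to $\mathcal S$. □

## 5 An example

Consider a unit mass at distance $g$ from a wall, with velocity $v$:

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D=0,\quad x_0=\begin{bmatrix}g\\v\end{bmatrix}.$$

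Equation (2) reads $y_0=g$, $y_1=v$, so the LDCP is solvable if and only if $x_0\succeq0$. Here $q(s)=g+vs$ and $G(s)=s^2$. With $\hat q=g+v\tau^2$, the LCP (10) is

$$z\ \perp\ \hat q+(\tau^4+\tau\hat q)z .$$

For small $\tau$ there are three cases, all in agreement with the LDCP.

- If the leading entry of $x_0$ is positive, the only solution is $z=0$ with $w>0$, in mode $\emptyset$.
- If $x_0=0$, then $z=w=0$, which is in both modes.
- If the leading entry of $x_0$ is negative, then $\hat q<0$ and $\tau^4+\tau\hat q<0$, so there is no solution.

This example also explains several features of our results.

*The rank-one term in (10) cannot be omitted.* Without it we obtain the LCP of [5], up to a positive scaling of its vector. In the third case that LCP has the solution $z=-\hat q/\tau^4$, which corresponds to an impulse.

*The division in Theorem 8 cannot be omitted.* For $x_0=0$ we have $\mathcal S=\{(0,u):u\succeq0\}$, which is unbounded and not closed. An affine image of the solution set of an ELCP is a finite union of polyhedra, and is therefore closed.

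*The matrix of the LCP must depend on $x_0$, if its vector depends continuously on $x_0$.* For fixed $M$, the vectors $q$ for which (1) is solvable form a finite union of polyhedral cones, which is closed. The set $\{x_0:x_0\succeq0\}$ is not closed.

*The rescaling by $\alpha$ matters.* For $x_0=(1/2,0)^T$ the LDCP is solvable, but the ELCP with the fixed threshold of [3, Remark 10] is not. Theorem 8 recovers the solution with $\alpha=2$.

## 6 The LCP and hybrid systems

The LDCP was designed for the linear complementarity system

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad y_i\perp u_i\ \ (i=1,\dots,k),\qquad x(0)=x_0 . \tag{17}$$

A solution on an interval $[0,T)$ with $T>0$ is in mode $J$ if $y_i\equiv0$ for $i\in J$ and $u_i\equiv0$ for $i\notin J$. Our results settle the selection of smooth modes for (17) with no well-posedness assumption.

**Corollary 11.** *For all $A,B,C,D,x_0$ and $J$, the following are equivalent:*

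1. *(17) has a $C^\infty$ solution in mode $J$ on some interval $[0,T)$;*
2. *(17) has a real-analytic solution in mode $J$ on some interval $[0,T)$;*
3. *the LDCP has a solution in mode $J$;*
4. *the LCP (10), with $\tau$ as in Theorem 5, has a solution in mode $J$.*

PROOF. Statements 3 and 4 are equivalent by Theorem 5, and 2 implies 1. If 1 holds, the derivatives $y^{(l)}(0)$ and $u^{(l)}(0)$ satisfy (2). By Taylor's formula they also satisfy (3), in mode $J$. So 1 implies 3.

If 3 holds, Proposition 3 gives a continuation $\sum_ly_ls^l$, $\sum_lu_ls^l$ in mode $J$. These series represent rational functions, so their coefficients grow at most geometrically. Hence the input $t\mapsto\sum_lu_lt^l/l!$ is entire. By (5), the corresponding output is $t\mapsto\sum_ly_lt^l/l!$. Every component either vanishes identically or has a positive first nonzero coefficient. All components are therefore nonnegative on some interval $[0,T)$, which gives 2. □

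We make no claim of numerical efficiency. For $n=1$ the LDCP is already a general LCP, and the value of $\tau$ obtained from (8) is very small.

## 7 Conclusions and topics for further research

For arbitrary data, the solvable modes of the LDCP are those of one LCP of order $k$. Its solution set is the one-to-one linear-fractional image of the solution set of an LCP of order $9nk+2k+1$. The first order is optimal, and the second is optimal up to a constant factor. The lexicographic conditions themselves require exactly $\lceil k\log_2(2n)\rceil$ two-factor terms.

Some questions remain. One is the best constant in Theorem 8. Another is the worst-case number of two-factor terms for a single LDCP, which Theorem 10 places between $k\log_2n$ and $\lceil k\log_2(2n)\rceil$. It would also be useful to identify classes of systems for which a moderate value of $\tau$ suffices in Theorem 5.

## References

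[1] A. Charnes and W.W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9:181–186, 1962.

[2] R.W. Cottle, J.S. Pang, and R.E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[3] B. De Schutter and B. De Moor. The Linear Dynamic Complementarity Problem is a special case of the Extended Linear Complementarity Problem. *Systems & Control Letters*, 34:63–75, 1998.

[4] B. De Schutter, W.P.M.H. Heemels, and A. Bemporad. On the equivalence of linear complementarity problems. *Operations Research Letters*, 30(4):211–222, 2002.

[5] W.P.M.H. Heemels, J.M. Schumacher, and S. Weiland. The rational complementarity problem. *Linear Algebra and its Applications*, 294:93–135, 1999.

[6] W.P.M.H. Heemels, J.M. Schumacher, and S. Weiland. Linear complementarity systems. *SIAM Journal on Applied Mathematics*, 60(4):1234–1269, 2000.

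[7] R.G. Jeroslow. Asymptotic linear programming. *Operations Research*, 21(5):1128–1141, 1973.

[8] M. Lubin, J.P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1):720–749, 2022.

[9] A.J. van der Schaft and J.M. Schumacher. Complementarity modeling of hybrid systems. *IEEE Transactions on Automatic Control*, 43(4):483–490, 1998.

[10] L.G. Valiant. Reducibility by algebraic projections. *L'Enseignement Mathématique*, 28:253–268, 1982.

[11] J.P. Vielma and G.L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128:49–72, 2011.
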